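# On Universal Learning without Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal learner of Goldreich and Ron evaluates each candidate hypothesis on about $\log(1/\delta)/\epsilon$ examples. We show that such testing is needed for deciding when to stop, but not for deciding which hypothesis to believe. Given $K$ hypotheses and a source of labeled examples, one can label a random point with at most $1+\gamma$ times the error of the best hypothesis, using $O(K/\gamma^2)$ evaluations in expectation, *however small that error is*. This bound is tight. It yields a universal learner that, given time budgets, is within a constant factor of every learner both in training time and in average evaluation time.

## 1 Introduction

Building on Levin's universal search [12], Goldreich and Ron showed that a single algorithm can compete with all PAC learners.

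**Theorem 1** ([9]): *There is an algorithm with the following property. Suppose that* A *learns a class $\mathcal C$ to error $\epsilon/2$ and confidence $\delta/2$ in time $t_A$, using hypotheses that can be evaluated in time $\tau_A$. Then the algorithm learns $\mathcal C$ to error $\epsilon$ and confidence $\delta$ in expected time $O(t_A+\frac{\log(1/\delta)}{\epsilon}\cdot\tau_A)$, where the constant depends on* A.

The second term pays for testing hypotheses, and it may dominate the first. If A stores $\Theta(1/\epsilon)$ examples and scans them at each prediction, then A is linear in $1/\epsilon$ while the bound is quadratic. Under a fixed distribution the gap can be exponential: a parity function is identified exactly from uniform examples in polynomial time, whereas a test for error $2^{-n}$ needs about $2^n$ examples.

We ask whether this term is necessary. It seems to be, since telling a perfect hypothesis from one of error $\epsilon$ takes about $1/\epsilon$ evaluations. However, a predictor need not know which hypothesis is best. It only needs to know what the best hypothesis says about the point at hand.

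**Theorem 2** (aggregation, informal version): *One can predict almost as well as the best of $K$ hypotheses, in the multiplicative sense, at the expected cost of $O(K)$ evaluations. No preprocessing is needed, and the cost does not depend on the error rates.*

**Theorem 3** (universal learning, informal version): *If the universal learner is given time budgets, and the evaluation time of its hypothesis is measured on average, then the testing term in Theorem 1 can be removed.*

We also show that black-box methods cannot avoid either proviso in Theorem 3.

Earlier validation procedures name a good hypothesis, and so their cost grows at least inversely with the error sought. This holds for median elimination [8], which attains *additive* accuracy $\alpha$ with the optimal [14] number $O(K/\alpha^2)$ of evaluations, and for budgeted model selection [1]. It also holds for the universal learner of Nakkiran [15], which is given a time budget as ours is, and evaluates every candidate on a constant fraction of the sample.

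The observation that hypotheses which are hard to tell apart rarely disagree is familiar from selective classification [7] and from the KWIK model [13]. Postponing work until the test point arrives is the theme of local learning (e.g., [3]) and of lazy evaluation of a fixed vote [4]. Choosing between disagreeing oracles on a worst-case input is studied in [10]. We know of no earlier procedure that matches the best of several imperfect hypotheses at a cost independent of their error rates.

## 2 Formal Setting

### 2.1 Definitions

A *hypothesis* is a possibly randomized map from points to labels. For a distribution $D$ on labeled examples, let $\mathrm{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$.

An *aggregator* has black-box access to hypotheses $h_1,\dots,h_K$ and to independent examples from $D$. It is given the point $x$ of a test example $(x,y)$ and outputs a label. Its *cost* is the number of evaluations it makes plus the number of examples it draws. The entire cost is charged to this one prediction; nothing is amortized.

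For PAC learning we follow [9]. In particular, $\delta\le1/2$, a hypothesis comes with a program that evaluates it, and emulating a step takes $O(1)$ steps. Drawing an example, making a random choice and performing an arithmetic operation each count as one step. Examples are passed by reference.

### 2.2 Main Results

**Theorem 4** (aggregation, formal version): *There is an aggregator that, given $K$ and $\gamma\in(0,1]$, satisfies the following for all $D$ and $h_1,\dots,h_K$.*

1. *It outputs $h_I(x)$, where the random index $I$ is independent of the test example and $\mathbb E[\mathrm{err}_D(h_I)]\le(1+\gamma)\min_i \mathrm{err}_D(h_i)$.*
2. *On a test example from $D$, its expected cost is $O(K/\gamma^2)$, and it makes $\mathrm{poly}(K/\gamma)$ other operations in expectation.*
3. *Suppose the test example comes instead from $D'$, where $\mathrm{err}_{D'}(h_i)\le\rho\cdot\mathrm{err}_D(h_i)$ for all $i$ and some $\rho\ge1$. Then the bounds in Item 2 grow by a factor of at most $\rho$.*

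The aggregator need not find out the value of $I$.

**Theorem 5** (universal learning, formal version): *There is an algorithm* U *that, given $n,\epsilon,\delta$ and budgets $t,\tau$, trains for $O(t)$ steps without evaluating any hypothesis, and outputs a randomized hypothesis $g$. For every learner* A *of length $\ell$ there is a constant $c_A=2^{O(\ell)}$ such that the following holds for every target and distribution. Suppose that* A*, run with parameters $\epsilon/2$ and $\delta/2$, outputs with probability at least $1-\delta/2$, within $t_A$ steps, a hypothesis of error at most $\epsilon/2$ that can be evaluated in $\tau_A$ steps. If*

$$t\ \ge\ c_A\Big(t_A+\frac{\log(1/\delta)}{\epsilon}\Big)\qquad\text{and}\qquad \tau\ \ge\ c_A\,\tau_A ,$$

*then, with probability at least $1-\delta$, the hypothesis $g$ has error at most $\epsilon$ and its expected evaluation time on a random point is $O(\tau)$. If $g$ may draw examples while it is evaluated, then the condition on $t$ can be replaced by $t\ge c_A t_A$.*

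The constants in $O(t)$ and $O(\tau)$ are absolute. A distribution-free learner for a non-trivial class needs $\Omega(\log(1/\delta)/\epsilon)$ examples [5], so for such learners the condition on $t$ is simply $t=\Omega(t_A)$.

**Proposition 6** (limits): *Let $K\ge2$, $\gamma\le1/40$ and $\epsilon\le1/16$.*

1. *An aggregator whose error is always at most $(1+\gamma)\min_i\mathrm{err}_D(h_i)$ has expected cost $\Omega(K/\gamma^2)$ on some instance.*
2. *Suppose that $K=2$ and one hypothesis is perfect. Predicting with error $\epsilon$ requires worst-case cost $\Omega(1/\epsilon)$. Naming a hypothesis of expected error $\epsilon$ requires expected cost $\Omega(1/\epsilon)$.*
3. *Consider a learner that gets no budgets and is universal relative to every oracle. For every $\tau_A$ and all large $n$, there are an oracle and a class learnable with $t_A=O(1)$ and evaluation time $O(\tau_A)$, on which this learner (with $\delta=\epsilon$) spends expected time $\Omega(\tau_A/\epsilon)$ on training and one prediction. This holds even if its hypothesis may draw examples.*

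### 2.3 Overview of Proof

Write $p_i=\mathrm{err}_D(h_i)$, and suppose first that some hypothesis is perfect. Evaluate all hypotheses on $x$. As long as two surviving hypotheses disagree on $x$, evaluate both on a fresh example and discard any that errs. The perfect hypothesis survives, so the final answer is correct.

Each such step involves a hypothesis that is wrong on $x$. Now $h_i$ is wrong on $x$ with probability $p_i$, and it takes part in at most $1/p_i$ steps in expectation. Hence the expected number of steps is at most $\sum_{i:p_i>0}p_i\cdot(1/p_i)\le K$.

In general the best hypothesis also errs, so a single error discards nobody. We instead give each hypothesis a random integer *level*, roughly $\gamma^{-1}\ln(1/p_i)$, and let the *winner* be the first hypothesis of maximal level in a random order. To learn the winner's answer, it suffices to find one hypothesis that beats everyone who disagrees with it on $x$. We charge the work to the hypotheses that are wrong on $x$, and the factors $p_i$ and $1/p_i$ cancel again.

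Levels are measured by waiting for a prescribed number of errors, as in [6], in stages of geometrically growing length, as in [2]. Two choices avoid logarithmic losses. First, the stages are offset so that a test rarely fails at a late stage, whatever the error rate. Second, only hypotheses late in the order must go through many stages, and these rarely need to pass a test.

### 2.4 Proof of Theorem 4

We prove the theorem with $1+O(\gamma)$ in place of $1+\gamma$, for $\gamma=8^{-b}$ with $b\ge2$ an integer. The general case follows by rescaling. Let $R=\gamma^{-2}$.

**Levels.** For each *stage* $s=-b,-b+1,\dots$ set

$$r_s=8^sR,\qquad \beta_s=\begin{cases}4^{-s}& s<0\\ -2^{-s}& s\ge0.\end{cases}$$

With each hypothesis and each stage we associate an infinite *stream* of bits. Each bit tells whether the hypothesis errs on a fresh example. Bits are generated when first read and are then stored. For a given hypothesis, let $T_s$ be the location of the $r_s$-th error in the stream of stage $s$, and let

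$$V_s=\gamma^{-1}\ln(T_s/r_s)+\beta_s\ \ge\ -1 .$$

Order the hypotheses uniformly at random. From now on, the indices $i,j,k$ denote positions in this order. Position $k$ uses only the stages $s\le S_k=\lfloor\log_{64}k\rfloor$, and its *level* is $\lambda_k=\lfloor\min_{s\le S_k}V_s\rfloor$. A hypothesis of error 0 has level $\infty$. The *winner* $I$ is the first position of maximal level.

To *test $k$ against an integer $m$* is to decide whether $\lambda_k\ge m$. We go over the stages in increasing order, check whether $T_s\ge r_se^{\gamma(m-\beta_s)}$, and stop at the first failure. The number of bits read at stage $s$ is at most

$$\min\{T_s,\ 2r_se^{\gamma m}\}.\tag{1}$$

**The scan.** The following procedure searches for the winner, and does not depend on $x$. Its state is a pair $(j,m)$ such that $j$ is the first position of level at least $m$. The initial state is $(1,-1)$. From state $(j,m)$ it performs *phase $m+1$*, in which it tests $j,j+1,\dots$ against $m+1$ until some $j'$ passes, and then moves to $(j',m+1)$. If nobody passes, the scan ends and $j$ is the winner. A position that is tested again resumes its streams where it stopped.

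A position that appears in some state is called a *leader*. The leaders are the positions whose level exceeds all earlier levels.

**The aggregator.** Evaluate every hypothesis once on $x$. Then, for $B=1,2,4,\dots$, do the following.

1. Run the scan from its start, allowing it to read $B$ bits. If it ends, output the winner's answer.
2. Otherwise let $(j,m)$ be its last state. Reading at most $B$ further bits, test against $m+1$ every position whose answer differs from that of $j$. If all these tests are completed and fail, output the answer of $j$.

An output in Step 2 is also the winner's answer. Indeed, if $\lambda_I=m$ then $I=j$, and if $\lambda_I>m$ then $I$ is not among the positions that failed, so it agrees with $j$.

**A single hypothesis.** Consider a hypothesis of error $p>0$, together with *all* its stages. Let $\mu=\gamma^{-1}\ln(1/p)$ and $V=\inf_sV_s$, and let $\sigma$ be the first stage at which $V$ is attained. Call $\Lambda=\lfloor V\rfloor$ the *ideal level*. For an integer $m>\Lambda$, let $\phi(m)$ be the number of bits read by a test against $m$ that starts from scratch and continues until some stage fails. Define

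$$d=\sum_{s\le\sigma}T_s,\qquad \Phi=\sum_{m>\Lambda}\phi(m)e^{-\gamma m}.$$

These quantities do not depend on the order. Every failing test against $m$ reads at most $\phi(m)\le d$ bits. If $p=0$, put $\Lambda=\infty$ and $\sigma=d=\Phi=0$. The following lemma is proved in the Appendix.

**Lemma 7:** *Let $p>0$. Almost surely, $V$ is attained and $V\le\mu$. Furthermore, with absolute constants:*

(a) $\Pr[\sigma\ge s]=O(\exp(-2^s/96))$ *for $s\ge0$;*

(b) $\mathbb E[e^{2\gamma(\mu-V)}]=1+O(\gamma)$;

(c) $\mathbb E[p\,d]=O(R)$ *and* $\mathbb E[\Phi]=O(R)$.

We always have $\lambda_k\ge\Lambda_k$. Call $k$ *regular* if $\sigma_k\le S_k$, and *inflated* otherwise. By (a), given any order, $k$ is inflated with probability at most $\pi_k=O(\exp(-k^{1/6}/96))$. If $k$ is regular then $\lambda_k=\Lambda_k\le\mu_k$. Thus, when $p_k>0$,

$$p_ke^{\gamma\lambda_k}\le1\ \text{ if $k$ is regular,}\qquad p_ke^{\gamma\lambda_k}\le X_k\ \text{ always,}\tag{2}$$

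where $X_k$ is the value of $pT_0/R$ for position $k$. The variable $X_k$ is an average of $R$ independent variables of mean 1 and fourth moment at most 24. Hence $\|X_k-1\|_4=O(\gamma)$.

**The error.** Let $p_*$ be the smallest error. If $p_*=0$, the winner has infinite level and hence error 0. Otherwise, let $\xi$ be the value of $\mu-V$ for a fixed hypothesis of error $p_*$. The winner's level is at least the ideal level of this hypothesis, so $e^{-\gamma\lambda_I}\le p_*e^{\gamma(\xi+1)}$. By (2),

$$p_I\ \le\ p_*\,e^{\gamma(\xi+1)}(1+Z),\qquad\text{where } Z=\sum_{k\text{ inflated}}|X_k-1| .$$

Hölder's inequality gives $\|Z\|_2\le\sum_k\pi_k^{1/4}\cdot O(\gamma)=O(\gamma)$. By (b) and Cauchy–Schwarz, $\mathbb E[p_I]\le(1+O(\gamma))p_*$. This proves Item 1.

**The cost.** For a position $i$ with $p_i>0$, let $a_i$ be the number of bits the scan reads up to the end of phase $\lambda_i+1$ if $i$ is a leader, and up to the end of phase $\lambda_i$ otherwise. (Phase $-1$ is empty.) Below, sums over $i$ range over positions with $p_i>0$.

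Let $W$ be the set of positions whose answer on $x$ is wrong. We claim that the aggregator stops once $B\ge\sum_{i\in W}(a_i+d_i)$. Suppose that the scan has not ended, and let $(j,m)$ be its state. Then $m\ge\lambda_i$ for all $i\in W$. Moreover $j\notin W$, since $j$ is a leader and $j\in W$ would give $m\ge\lambda_j+1$. So Step 2 tests exactly the members of $W$. They all fail, after at most $\sum_{i\in W}d_i$ bits in total, which proves the claim.

The total cost is therefore $O(K+\sum_{i\in W}(a_i+d_i))$. Given the streams and the order, $i$ belongs to $W$ with probability $p_i$, or at most $\rho p_i$ in the setting of Item 3. In view of (c), it remains to prove that

$$\mathbb E\Big[\sum_ip_ia_i\Big]=O(KR).\tag{3}$$

We split this sum into three parts.

*Failing tests charged to regular positions.* Let $m_j=\max(\lambda_1,\dots,\lambda_j)$. In the scan, position $j$ fails at most once, namely in phase $m_j+1$. This test is counted in $a_i$ only if $\lambda_i>m_j$, or if $i$ is the unique leader of level $m_j$. Let $N(m)$ be the number of hypotheses of ideal level greater than $m$. Then at most $N(m_j)+1$ regular positions $i$ count this test, and by (2) each has $p_i\le e^{-\gamma m_j}$.

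Fix the streams and a hypothesis $h$, and let $j$ be its random position. For $m\ge\Lambda_h$, the event $m_j=m$ implies that $h$ precedes all $N(m)$ hypotheses of ideal level greater than $m$. Its probability is thus at most $1/(N(m)+1)$. So the expected contribution of the failing test of $h$ is at most

$$\sum_{m\ge\Lambda_h}\frac{1}{N(m)+1}\cdot(N(m)+1)\,e^{-\gamma m}\phi_h(m+1)\ =\ e^\gamma\Phi_h .$$

By (c), the sum over all $h$ has expectation $O(KR)$.

*Passing tests charged to regular positions.* Streams are resumed, and $8^{S_k}\le\sqrt k$. So, by (1), the tests that a leader $k$ passes up to phase $\lambda_i+1$ read altogether at most

$$\sum_{s\le S_k}2r_se^{\gamma(\lambda_i+1)}\ \le\ 3R\sqrt k\,e^{\gamma\lambda_i}\tag{4}$$

bits. A leader $k$ is reached by phase $\lambda_i$ only if $\lambda_i$ exceeds $\lambda_1,\dots,\lambda_{k-1}$, which forces $k\le i$. Call such a pair $(k,i)$ *active*. If $i$ is a leader, then phase $\lambda_i+1$ adds at most one more leader. By (2), this part of the sum is at most

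$$3R\sum_{i\text{ regular}}\Big(\sqrt K\cdot\mathbf 1[i\text{ is a leader}]+\sum_{k:\ (k,i)\text{ active}}\sqrt k\Big).$$

The ideal levels are exchangeable. A regular leader $i$ has ideal level above $\Lambda_1,\dots,\Lambda_{i-1}$, which happens with probability at most $1/i$. If $(k,i)$ is active, $k<i$, and both are regular, then $\Lambda_k$ and $\Lambda_i$ both exceed $\Lambda_1,\dots,\Lambda_{k-1}$. This happens with probability at most $1/\binom{k+1}{2}$. Allowing also for inflated $k$, the expectation is at most

$$3R\Big(\sqrt K\sum_{i\le K}\frac1i+\sum_{k\le K}\sqrt k\,\Big(\frac1k+\frac{2K}{k^2}+K\pi_k\Big)\Big)\ =\ O(KR).$$

*Inflated positions.* A failing test of $j$ against $m$ reads at most $e^{\gamma m}\Phi_j$ bits. Together with (4), this gives for every $i$

$$a_i\ \le\ d_i+e^{\gamma\lambda_i}\Big(2\sum_{j\ne i}\Phi_j+3R\,(i^{3/2}+\sqrt K)\Big).$$

Fix the order. The expression in parentheses is independent of the streams of $i$, and its expectation is $O(KR\,i^{3/2})$. By (2) and Cauchy–Schwarz, $\mathbb E[\mathbf 1[i\text{ inflated}]\cdot p_ie^{\gamma\lambda_i}]=O(\sqrt{\pi_i})$. So this part contributes at most

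$$\sum_i\mathbb E[p_id_i]+O(KR)\sum_ii^{3/2}\sqrt{\pi_i}\ =\ O(KR).$$

This proves (3). Finally, every phase that does not end the scan reads a new bit at stage 0. The bookkeeping therefore takes $\mathrm{poly}(K/\gamma)$ operations per bit read. Items 2 and 3 follow. ■

### 2.5 Proof of Theorem 5

We first allow $g$ to draw examples. For $u\ge1$, let *group $u$* consist of all programs of length less than $2^u$. Let $K_u=2^{2^u}$, which exceeds the size of the group, and let $\gamma_u=2^{-u}/10$. Let $\kappa_u=\mathrm{poly}(K_u/\gamma_u)\ge K_u$ bound the expected number of calls and other operations in Theorem 4, for $K_u$, $\gamma_u$ and $\rho=1.1$. Set

$$M_0=1,\qquad M_u=2\kappa_uM_{u-1},$$

so that $M_u=2^{O(2^u)}$. Algorithm U uses the groups for which $M_u\le\min(t,\tau)$. If there are none, it outputs a constant.

Each program of group $u$ is run for $t/M_u$ steps, with parameters $\epsilon/2$ and $\delta/2$. Its hypothesis is clocked to $\tau/M_u$ steps, and answers 0 if it is missing or runs out of time. We call these the *base* hypotheses. Training takes $O(\sum_uK_ut/M_u)=O(t)$ steps.

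Let $g_u$ be the aggregator with parameter $\gamma_u$, applied to the base hypotheses of group $u$ together with $g_{u+1}$ (omitted for the last group). The output of U is $g=g_1$.

We claim that the expected time of $g_u$ is at most $C\tau/M_{u-1}$, for an absolute constant $C$. By downward induction, each call made by $g_u$ takes expected time at most $C\tau/M_u$. Every call that generates a stream bit uses a fresh example and fresh coins, so this bound holds also conditioned on the past. Hence $g_u$ takes expected time at most $\kappa_u(C+C\tau/M_u)\le C\tau/M_{u-1}$, as claimed.

A learner A of length $\ell$ belongs to a group $u$ with $2^u\le2\ell$, and for this group $M_u=2^{O(\ell)}$. If $c_A\ge M_u$, then with probability at least $1-\delta/2$ its base hypothesis has error at most $\epsilon/2$. The error of $g$ is larger by a factor of at most $\prod_u(1+\gamma_u)<1.11$. This proves the last sentence of the theorem.

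To obtain a self-contained hypothesis, U stores $t$ further examples, and the aggregators draw their examples from these. Let $D$ be the uniform distribution on the stored examples, and let $D'$ be the true distribution. Set

$$\eta_u=C'\,(2^u+\log(1/\delta))/t$$

for a large absolute constant $C'$. Consider a base hypothesis of group $u$, with errors $q$ under $D$ and $q'$ under $D'$. By the multiplicative Chernoff bound, except with probability $\delta/K_u^2$, we have

$$q'\le1.1\,q+\eta_u/10\qquad\text{and}\qquad q\le1.1\,q'+\eta_u/10 .$$

With probability at least $1-\delta/2$ this holds for all base hypotheses.

Now let each base hypothesis of group $u$ flip its answer with probability $\eta=\min(\eta_u,1/2)$. This turns an error $q$ into $\eta+(1-2\eta)q$, so the errors under $D$ and $D'$ are now within a factor of $1.1$ of each other. The same holds for each $g_u$, which by Item 1 of Theorem 4 is a mixture of base hypotheses. By Item 3, the time bound above holds under both distributions. Finally, for the group $u$ of A,

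$$\mathrm{err}_{D'}(g)\ \le\ 1.1\cdot1.11\cdot1.1\cdot(\epsilon/2+\eta_u).$$

For a suitable $c_A=2^{O(\ell)}$ we have $\eta_u\le\epsilon/5$, and then the right-hand side is below $\epsilon$. ■

### 2.6 Proof of Proposition 6

In all three items we use random instances over a large domain, with the uniform distribution on points. We ignore the event that the test point is also drawn as an example, since its probability vanishes as the domain grows.

**Item 1.** We adapt the usual change-of-measure argument (cf. [14]). Let $\theta=10\gamma$, and let the target $c$ be a random $\pm1$ function. In *world $i$*, independently at each point, $h_i$ agrees with $c$ with probability $1/2+\theta$, and the other hypotheses are uniformly random. In *world 0* all hypotheses are uniformly random.

Let $z_j=h_j(x)$, and let $\hat y$ be the output. The vector $z$ is uniform in every world, and the error in world $i$ equals $1/2-\theta\,\mathbb E_i[\hat yz_i]$. This is at most $(1+\gamma)(1/2-\theta)$, so $\mathbb E_i[\hat yz_i]\ge0.95$.

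Suppose the expected cost is always at most $Q$, and stop the aggregator at cost $100Q$. We still have $\mathbb E_i[\hat yz_i]\ge0.93$. By Bessel's inequality, the average of $\mathbb E_0[\hat yz_i]$ over $i$ is at most $K^{-1/2}<0.71$. So the views in worlds 0 and $i$ (including $z$) are at statistical distance at least $0.11$, on average over $i$.

On the other hand, each evaluation of $h_i$ adds at most $4\theta^2$ to the relative entropy of world 0 with respect to world $i$. The average relative entropy is therefore at most $400\theta^2Q/K$. Pinsker's inequality gives $Q=\Omega(K/\gamma^2)$.

**Item 2.** Let $c$ be random, and *mark* each point independently with probability $8\epsilon$. One of the two hypotheses, chosen at random, equals $c$. The other differs from $c$ exactly on the marked points. Up to cost $Q$, the view is within distance $8\epsilon Q$ of the view obtained when all marks outside the test point are erased. The latter view is independent of which hypothesis is perfect.

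Thus, with worst-case cost $1/(32\epsilon)$, a marked test point is mislabeled with probability at least $1/4$, and the error is at least $2\epsilon$. Similarly, with expected cost $1/(512\epsilon)$, the cost exceeds $1/(64\epsilon)$ with probability at most $1/8$. The hypothesis of error about $8\epsilon$ is then named with probability at least $1/2-1/8-1/8=1/4$.

**Item 3.** For a random oracle $O$, let $f(x)=\bigoplus_{v\le\tau_A}O(x,v)$. The class $\{f\}$ has a learner as in the statement. Let $f'$ be $f$ with its value flipped on points marked as above. The class of all functions is learnable in exponential time, so the universal learner has expected error at most $\epsilon+\delta=2\epsilon$ on both $f$ and $f'$.

Under either target, the label of a point and its $\tau_A$ oracle bits are uniform subject to their parity. So the runs on $f$ and on $f'$ can be coupled to agree until all these bits have been seen for some marked point.

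Suppose the expected time on $f$ is at most $\tau_A/(128\epsilon)$. With probability at least $3/4$, the run takes at most $\tau_A/(32\epsilon)$ steps. In this many steps it sees all the bits of at most $1/(32\epsilon)$ points, and with probability at least $3/4$ none of these is marked. So on target $f'$, even conditioned on $x$ being marked, the output is $f(x)$ with probability at least $1/2-2\epsilon\ge3/8$. The expected error on $f'$ is then at least $3\epsilon$, a contradiction. ■

### 2.7 Extensions

Theorem 4 makes no assumption on $D$ or on the set of labels. It therefore covers noisy labels and multiclass prediction. Likewise, the first construction in Section 2.5 has at most $1.11$ times the error of *every* learner that fits the budgets, whether or not that error is below $\epsilon$. It applies to learners that use queries in training, as long as random labeled examples are available at prediction time.

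Theorem 4 also removes short advice from average-case algorithms. Suppose that solved instances $(x,f(x))$ can be sampled in polynomial time, and that a polynomial-time algorithm with $O(\log n)$ bits of advice computes $f$ with error $\epsilon(n)$ on this distribution. Aggregating over all advice strings gives a uniform algorithm with error at most $(1+1/n)\,\epsilon(n)$ and polynomial expected time on a random instance. Testing the advice strings achieves this only for inverse-polynomial $\epsilon$. Here $\epsilon$ may be exponentially small, or zero.

## 3 Discussion

**Stopping versus Selecting:** The test in Theorem 1 serves two purposes. It tells the universal learner that it has worked long enough, and it tells it which hypothesis to use. Item 3 of Proposition 6 shows that the first purpose requires about $1/\epsilon$ evaluations. Theorem 4 shows that the second can be served by a constant number of evaluations per hypothesis, on average.

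**The Price of Averaging:** Our hypothesis is slow on the rare points at which good hypotheses disagree, and by Item 2 of Proposition 6 no black-box method can avoid this. As in [9], the constant $c_A$ is exponential in the length of A, and we have not tried to optimize the absolute constants either. The lower bound $\Omega(K/\gamma^2)$ uses error rates near $1/2$. We do not know whether $K$ and $1/\gamma^2$ must still multiply when the best error tends to zero.

## A Proof of Lemma 7

Write $V_s=\mu+Y_s+\beta_s$, where $Y_s=\gamma^{-1}\ln(pT_s/r_s)$. We use the Chernoff bound for a sum $T$ of $r$ independent geometric variables of mean $1/p$ [11]. It states that $\Pr[pT/r\ge a]$ for $a\ge1$, and $\Pr[pT/r\le a]$ for $a\le1$, are both at most $e^{-r(a-1-\ln a)}$. Since $a-1-\ln a\ge\frac13\min(z,z^2)$ for $z=|\ln a|$, we get

$$\Pr[|Y_s|\ge w]\ \le\ 2\exp\big(-\tfrac13\,8^s\,w\,\min(w,1/\gamma)\big).\tag{5}$$

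As $8^s\ge\gamma$ for every stage, (5) implies $\|Y_s\|_2=O(8^{-s/2})$.

**Part (a).** For $s\ge1$ we have $V_s-V_{s-1}=Y_s-Y_{s-1}+2^{-s}$. If this is negative, then $|Y_s|$ or $|Y_{s-1}|$ exceeds $2^{-s-1}$. By (5), this has probability at most $4\exp(-2^s/96)$. By the Borel–Cantelli lemma, the sequence $V_s$ is almost surely eventually nondecreasing. It tends to $\mu$ in probability, so its infimum is attained and is at most $\mu$. If $\sigma\ge s\ge1$, then $V_{s'}<V_{s'-1}$ for some $s'\ge s$, and a union bound gives (a).

**Part (b).** Let $y\ge0$. We bound the probability that $V_s<\mu-2-y$.

For $s<0$, this event implies $|Y_s|\ge w$, where $w=4^{|s|}+y$. The exponent in (5) has absolute value at least $\sqrt w/3$ if $w\le1/\gamma$, because $8^{|s|}\le w^{3/2}$. Otherwise it is at least $w/3$, because $8^s\ge\gamma$. In both cases it is at least $\sqrt w/6+2\gamma w-2$.

For $s\ge0$, the event implies $|Y_s|\ge1+y$, and the exponent has absolute value at least $(2^s+y)/3$.

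So for every stage the probability is $O(\exp(-(2^{|s|}+\sqrt y)/12-2\gamma y))$. Summing over the stages,

$$\Pr[\mu-V>2+y]\ =\ O\big(\exp(-\sqrt y/12-2\gamma y)\big).$$

Integrating gives $\|\mu-V\|_2=O(1)$, and also

$$\mathbb E[e^{2\gamma(\mu-V)}]-1=\int_0^\infty2\gamma e^{2\gamma y}\Pr[\mu-V>y]\,dy=O(\gamma).$$

**Part (c).** We have $\mathbb E[(pT_s/r_s)^2]\le2$. By Cauchy–Schwarz and (a),

$$\mathbb E[p\,d]\ \le\ \sum_sr_s\sqrt{2\Pr[\sigma\ge s]}\ =\ O(R).$$

We bound $\Phi$ stage by stage. A test against $m>\Lambda$ reaches a stage $s>-b$ only if $s\le\sigma$ and $m\le V_{s-1}$. There are at most $V_{s-1}-V+1$ such integers $m$, and by (1) each contributes at most $2r_s=16r_{s-1}$ to $\Phi$.

For the first stage, the integers $m\le V_{-b}$ contribute at most $2r_{-b}(V_{-b}-V+1)$. Since $T_{-b}\le r_{-b}e^{\gamma V_{-b}}$, the remaining integers contribute at most

$$\sum_{m>V_{-b}}T_{-b}\,e^{-\gamma m}\ \le\ \frac{r_{-b}}{1-e^{-\gamma}}\ \le\ 2R .$$

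Hence $\Phi\le2R+18\sum_{s\le\sigma}r_s(V_s-V+1)$.

Now $V_s-V=Y_s+\beta_s+(\mu-V)$. So $\|V_s-V+1\|_2$ is $O(4^{-s})$ for $s<0$, and $O(1)$ for $s\ge0$. Using Cauchy–Schwarz and (a) once more,

$$\mathbb E[\Phi]\ \le\ 2R+O(R)\Big(\sum_{s<0}2^s+\sum_{s\ge0}8^s\sqrt{\Pr[\sigma\ge s]}\Big)\ =\ O(R).\qquad ■$$
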